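\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{algor}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Kry}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{A Short Proof of the Zhang--Lavaei Complexity Bound
for Low-Rank Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior-point method for semidefinite programming spends most of its
time on a linear system whose conditioning deteriorates as the duality gap
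closes. For sparse problems of size $n$ with a rank-$k$ solution, Zhang and
Lavaei solve this system to relative residual $\epsilon$ in
$O(n^3k^3+n^3\log(1/\epsilon))$ flops and $\Theta(n^2k^2)$ memory, by
preconditioned conjugate gradients. We give a short, self-contained proof of
their theorem. The key observation is that only two eigenvalues of the
scaling matrix matter, and that a single pair of matrix inequalities bounds
both, for the primal, dual and Nesterov--Todd scalings at once. The proof
needs no theory of the central path, no matrix mean inequality and no
Chebyshev polynomials. It gives explicit constants, and it bounds the
Euclidean residual uniformly in the duality gap, which the usual
condition-number argument does not do.
\end{abstract}

\section{Introduction}

Let $C,A_1,\ldots,A_m$ be real symmetric $n\times n$ matrices and let
$b\in\R^m$. These data define the semidefinite program
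\begin{equation}
\min_{X\succeq0}\ C\bullet X\quad\text{s.t.}\quad
A_i\bullet X=b_i\quad(1\le i\le m)\tag{SDP}
\end{equation}
and its dual
\begin{equation}
\max_{y,\;S\succeq0}\ b^Ty\quad\text{s.t.}\quad
\sum_{i=1}^m y_iA_i+S=C.\tag{SDD}
\end{equation}
Fix a solution $\{X^\star,y^\star,S^\star\}$ and put $k=\rank X^\star$, where
$1\le k<n$. The case of interest is $k\ll n$.

Each step of an interior-point method requires the solution of a dense
$m\times m$ system, the Hessian equation. Since $m$ can be of order $n^2$, a
direct solution can take order $n^6$ flops. The main theorem of Zhang and
Lavaei \cite[Thm.~8]{ZL} says that preconditioned conjugate gradients (PCG),
with a preconditioner of their design, reaches relative residual $\epsilon$
in $O(n^3k^3+n^3\log(1/\epsilon))$ flops and $\Theta(n^2k^2)$ memory, however
small the duality gap is.

This paper proves that theorem, for the same algorithm and under the same
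assumptions, by elementary linear algebra. There are three short steps: a
residual bound for PCG (Proposition~\ref{prop:pcg}), a bound on one
eigenvalue ratio (Lemma~\ref{lem:W}), and a difference of two squares
(Lemma~\ref{lem:H}). Counting flops then gives Theorem~\ref{thm:main}.

\subsection{Assumptions}

Both assumptions come from \cite{ZL}. That paper also asks for a strictly
feasible dual point, which we do not need to assume separately.

\begin{assume}[Nondegeneracy]\label{ass:nd}
Some $X^\circ\succ0$ is feasible for (SDP), and $\rank S^\star=n-k$.
\end{assume}

\begin{assume}[Sparsity]\label{ass:sp}
The columns of $\bA=[\vect A_1,\ldots,\vect A_m]$ are independent, and
multiplying a vector by $\bA$, $\bA^T$ or $(\bA^T\bA)^{-1}$ takes $O(m)$
flops and memory.
\end{assume}

In particular, $m\le n^2$. Arithmetic is exact throughout, and a symmetric
eigendecomposition of size $n$ is charged the customary $O(n^3)$ flops.

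\subsection{Related work}

Three groups of results bear on the proof.

The first concerns preconditioners. Toh and Kojima \cite{TK} proposed
treating the large eigenvalues of the scaling matrix separately. The
splitting, the preconditioner and the algorithm studied here are all due to
Zhang and Lavaei \cite{ZL}. Later work gives a cheaper variant \cite{HKKS}, a
reformulation that remains effective in finite precision \cite{CZ}, and a
randomized preconditioner for regularized systems \cite{BKMP}.

The second concerns eigenvalues near the central path. Estimating an iterate
by pairing it with a fixed feasible or optimal point is a standard device;
see \cite[Ch.~5]{Wright} for linear programs and \cite{LSZ} for semidefinite
programs. Lemma~\ref{lem:W} uses this device. Its closest predecessors are
\cite[Prop.~4]{ZL} and \cite[Lem.~3.1]{CZ}, which we discuss in
Section~\ref{sec:prior}.

The third concerns Ritz values. It is classical that they are the roots of
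the residual polynomial of conjugate gradients \cite{SV}. Fletcher
\cite{Fletcher} used their reciprocals, shortest first, as step lengths in a
gradient method. Proposition~\ref{prop:pcg} borrows these steps as a tool of
analysis. We are not aware of an earlier statement of the resulting bound.

\subsection{Notations}

Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $A\bullet B=\tr A^TB$. Recall that $A\bullet B\ge0$ when
$A,B\succeq0$. The map $\vect$ stacks columns, so
$(A\otimes B)\vect X=\vect(BXA^T)$.

\section{Interior-Point Methods}

Fix $\gamma\in(0,1)$ and $\mu_0>0$. As in \cite{ZL}, an \emph{iterate} is a
feasible point $\{X,\hat y,S\}$ with $X,S\succ0$ that lies in the wide
neighborhood
\begin{equation}
\lambda_{\min}(XS)\ge\gamma\mu,\qquad
\mu=\tfrac1n\,X\bullet S\le\mu_0.\label{eq:nbhd}
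\end{equation}
Its \emph{scaling matrix} $W\succ0$ is either $X$ (primal scaling), $S^{-1}$
(dual scaling), or the solution of $WSW=X$ (Nesterov--Todd scaling
\cite{NT}). The Hessian equation is
\begin{equation}
\bH y=r,\qquad\bH=\bA^T(W\otimes W)\bA.\label{eq:hess}
\end{equation}

\subsection{The residual of the Hessian equation}

Apply PCG to \eqref{eq:hess} with a preconditioner $\bP\succ0$, starting from
zero. Put
\[
T=\bH\bP^{-1},\qquad\langle u,v\rangle=u^T\bP^{-1}v,\qquad
|v|=\langle v,v\rangle^{1/2}.
\]
We need only the defining Galerkin property of PCG \cite{Greenbaum}. With
$\Kry=\operatorname{span}\{r,Tr,\ldots,T^{j-1}r\}$, the residual $r_j$ after
$j$ iterations satisfies
\begin{equation}
r_j\in r+T\Kry,\qquad\langle r_j,\Kry\rangle=0.\label{eq:gal}
\end{equation}
The operator $T$ is self-adjoint and positive definite for
$\langle\cdot,\cdot\rangle$, so \eqref{eq:gal} determines $r_j$ uniquely.

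\begin{prop}\label{prop:pcg}
Suppose that, for some $\kappa,\chi\ge1$,
\begin{equation}
\bP\preceq\bH\preceq\kappa\bP,\quad
\|\bH-\bP\|\,\|\bP^{-1}\|\le(\kappa-1)\chi.\label{eq:hyp}
\end{equation}
Then $\|r_j\|\le(1+j\kappa\chi)\rho^j\|r\|$, where $\rho=1-1/\kappa$.
\end{prop}

\begin{IEEEproof}
If $\dim\Kry<j$, then $T\Kry\subseteq\Kry$, and \eqref{eq:gal} forces
$r_j=0$. Otherwise, let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal
projector onto $\Kry$, and let $\theta_1\ge\cdots\ge\theta_j$ be the
eigenvalues of $\Pi T$ on $\Kry$. These Ritz values are Rayleigh quotients of
$T$, so they lie in $[1,\kappa]$. Define
\[
v_0=r,\qquad v_i=(I-T/\theta_i)v_{i-1}\quad(1\le i\le j).
\]
Since $v_0,\ldots,v_{j-1}\in\Kry$, we have
$\Pi v_i=\prod_{s\le i}(I-\Pi T/\theta_s)\,r$. On $\Kry$, this product is
self-adjoint with eigenvalues $\prod_{s\le i}(1-\theta_\ell/\theta_s)$. They
vanish for $\ell\le i$, and by the ordering they lie in $[0,\rho^i]$ for
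$\ell>i$. Hence $|v_i|\le\rho^i|r|$ for $i<j$. Also $\Pi v_j=0$, so $v_j$
satisfies \eqref{eq:gal} and equals $r_j$.

To pass to the Euclidean norm, rewrite the recurrence as
\[
v_i=(1-\theta_i^{-1})v_{i-1}-\theta_i^{-1}(\bH-\bP)\bP^{-1}v_{i-1}.
\]
Here $0\le1-\theta_i^{-1}\le\rho$, and
\[
\|\bP^{-1}v_{i-1}\|\le\|\bP^{-1}\|^{1/2}|v_{i-1}|
\le\rho^{i-1}\|\bP^{-1}\|\,\|r\|.
\]
As $\kappa-1=\kappa\rho$, we obtain
$\|v_i\|\le\rho\|v_{i-1}\|+\kappa\chi\rho^i\|r\|$. Induction on $i$ gives the
claim.
\end{IEEEproof}

Since $\rho\le e^{-1/\kappa}$ and
$1+j\kappa\chi\le2\kappa^2\chi\,e^{j/(2\kappa)}$, it follows that
\begin{equation}
\|r_j\|\le\epsilon\|r\|\quad\text{once}\quad
j\ge2\kappa\log(2\kappa^2\chi/\epsilon).\label{eq:count}
\end{equation}

\subsection{The small eigenvalues of the scaling matrix}

The preconditioner will absorb the $k$ largest eigenvalues of $W$, whatever
their size. Only the spread of the others has to be bounded.

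\begin{lem}\label{lem:W}
Under Assumption~\ref{ass:nd}, for every iterate and each of the three
scalings,
\[
\kappa_0\triangleq\frac{\lambda_{k+1}(W)}{\lambda_n(W)}\le
\bar\kappa\triangleq
\frac{n\,(n\mu_0+X^\circ\bullet S^\star)}
{\gamma\,\lambda_{n-k}(S^\star)\,\lambda_n(X^\circ)}.
\]
\end{lem}

\begin{IEEEproof}
By \eqref{eq:nbhd}, $M=S^{1/2}XS^{1/2}/(\gamma\mu)\succeq I$. For the three
scalings, $S^{1/2}WS^{1/2}$ is a positive multiple of $M$, $I$ and $M^{1/2}$
respectively; in the last case its square is $S^{1/2}XS^{1/2}$. Rescaling $W$
does not change $\kappa_0$, so take the multiple to be $1$. Then
$I\preceq M^{1/2}\preceq M$ gives, in all three cases,
\begin{equation}
S^{-1}\preceq W\preceq X/(\gamma\mu).\label{eq:sand}
\end{equation}
Every feasible point $\{X',y',S'\}$ has
$X'\bullet S'=C\bullet X'-b^Ty'$. Since $b^T\hat y\le b^Ty^\star$, this
yields
\begin{gather*}
X\bullet S^\star\le X\bullet S=n\mu,\\
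X^\circ\bullet S+X\bullet S^\star=n\mu+X^\circ\bullet S^\star.
\end{gather*}
By the second relation and the left half of \eqref{eq:sand},
\[
\frac1{\lambda_n(W)}\le\tr S\le\frac{X^\circ\bullet S}{\lambda_n(X^\circ)}
\le\frac{n\mu_0+X^\circ\bullet S^\star}{\lambda_n(X^\circ)}.
\]
Now put $\sigma=\lambda_{n-k}(S^\star)>0$. Any unit vector $v$ in the span of
the leading $n-k$ eigenvectors of $S^\star$ has
$\sigma vv^T\preceq S^\star$. By the first relation and the right half of
\eqref{eq:sand},
\[
\sigma\,v^TWv\le W\bullet S^\star\le
\frac{X\bullet S^\star}{\gamma\mu}\le\frac n\gamma.
\]
The min-max principle gives $\lambda_{k+1}(W)\le n/(\gamma\sigma)$.
Multiplying the two eigenvalue bounds proves the lemma.
\end{IEEEproof}

The proof uses only $\rank S^\star\ge n-k$. Everything below therefore
remains valid when $k$ overestimates the rank of $X^\star$.

\section{Analyzing the Preconditioner}

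\subsection{A difference of squares}

We recall the construction in \cite{ZL}. Let $q_1,\ldots,q_n$ be orthonormal
eigenvectors of $W$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Set
$\tau=\lambda_n$ and
\begin{equation}
U=\big[\sqrt{\lambda_i-\tau}\;q_i\big]_{i=1}^k,\qquad
W_0=W-UU^T.\label{eq:split}
\end{equation}
Thus $W_0$ is $W$ with its $k$ largest eigenvalues reset to $\tau$, and its
spectrum lies in $[\tau,\kappa_0\tau]$. Let $Z$ be the Cholesky factor in
$ZZ^T=2W_0+UU^T$. The preconditioner is
\[
\bP=\bG+\bU\bU^T,\quad\bG=\tau^2\bA^T\bA,\quad\bU=\bA^T(U\otimes Z).
\]
Notice that $ZZ^T=W+W_0$, while $UU^T=W-W_0$.

\begin{lem}\label{lem:H}
$0\preceq\bH-\bP\preceq(\kappa_0^2-1)\bG$.
\end{lem}

\begin{IEEEproof}
Given $y\in\R^m$, let $Y=\sum_iy_iA_i$. Then $y^T\bH y=\tr(YWYW)$,
$y^T\bG y=\tau^2\|Y\|_F^2$, and
\begin{align*}
\|\bU^Ty\|^2&=\|Z^TYU\|_F^2\\
&=\tr\big(Y(W+W_0)Y(W-W_0)\big)\\
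&=\tr(YWYW)-\tr(YW_0YW_0).
\end{align*}
Write $Y$ in an orthonormal eigenbasis of $W_0$, with eigenvalues $w_a$, and
subtract:
\[
y^T(\bH-\bP)y=\sum_{a,c}(w_aw_c-\tau^2)Y_{ac}^2.
\]
Every coefficient lies between $0$ and $(\kappa_0^2-1)\tau^2$.
\end{IEEEproof}

Because $0\prec\bG\preceq\bP$, Lemma~\ref{lem:H} gives both parts of
\eqref{eq:hyp}, with
\begin{equation}
\kappa=\kappa_0^2,\qquad
\chi=\|\bG\|\,\|\bG^{-1}\|
=\frac{\lambda_{\max}(\bA^T\bA)}{\lambda_{\min}(\bA^T\bA)}.\label{eq:par}
\end{equation}
The factor $\tau^2$ cancels, so $\chi$ depends only on the data.

\subsection{Complexity analysis}

The Woodbury identity expresses the inverse of $\bP$ as
\begin{gather}
\bP^{-1}=\bG^{-1}\big(I-\bU\bS^{-1}\bU^T(\bA^T\bA)^{-1}\big),\label{eq:smw}\\
\bS=\tau^2I_{nk}+\bU^T(\bA^T\bA)^{-1}\bU.\nonumber
\end{gather}
(Step~2 of the algorithm in \cite{ZL} prints $\tau I$ in $\bS$; the
derivation there has the correct $\tau^2I$.)

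\begin{algor}[Zhang and Lavaei]\label{alg}
Input: $W$, $k$, $r$ and $\epsilon\in(0,1)$.
Output: $y$ with $\|\bH y-r\|\le\epsilon\|r\|$.
\begin{enumerate}
\item Diagonalize $W$, and compute $\tau$, $U$, $W_0$ and $Z$.
\item Build $\bS$ and its Cholesky factor.
\item Run PCG on \eqref{eq:hess}, applying $\bP^{-1}$ through
\eqref{eq:smw}, until $\|r_j\|\le\epsilon\|r\|$.
\end{enumerate}
\end{algor}

The flops are counted as in \cite{ZL}. The matrices $\bU$ and $\bH$ are never
stored. They act by
\begin{gather*}
\bU\vect B=\bA^T\vect(ZBU^T),\quad\bU^Ty=\vect(Z^TYU),\\
\bH y=\bA^T\vect(WYW),
\end{gather*}
where $B\in\R^{n\times k}$ and $\vect Y=\bA y$. By Assumption~\ref{ass:sp},
the first two products cost $O(n^2k)$ flops and the third costs
$\Theta(n^3)$.

Step~1 takes $O(n^3)$ flops. Step~2 takes $O(n^2k)$ for each of the $nk$
columns of $\bS$, and $\Theta(n^3k^3)$ for the factorization. An iteration of
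Step~3 consists of one product with $\bH$, two triangular solves of size
$nk$, and $O(n^2k)$ further flops. The factor of $\bS$ occupies
$\Theta(n^2k^2)$ memory, and everything else occupies $O(n^2)$. Bounding the
number of iterations by \eqref{eq:count}, \eqref{eq:par} and
Lemma~\ref{lem:W} completes the proof of the theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:nd} and~\ref{ass:sp} hold, and let $W$ be the
primal, dual or Nesterov--Todd scaling matrix of any iterate
\eqref{eq:nbhd}. Then Algorithm~\ref{alg} needs $\Theta(n^2k^2)$ memory. It
stops after
\begin{equation}
N\le\big\lceil2\kappa_0^2\log(2\kappa_0^4\chi/\epsilon)\big\rceil
\label{eq:N}
\end{equation}
iterations, where $\kappa_0\le\bar\kappa$, and its flop count is
\begin{equation}
\Theta\big(n^3k^3+(n^3+n^2k^2)N\big).\label{eq:flops}
\end{equation}
In particular, it takes $O(n^3k^3+n^3\log(1/\epsilon))$ flops, with a
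constant independent of $\mu$, the iterate, $r$ and $\epsilon$.
\end{thm}

The last sentence follows the conventions of \cite{ZL}, which we spell out.
Its constant depends on the problem, as do the constants of
\cite[Lem.~3]{ZL}. By \eqref{eq:N} and \eqref{eq:flops}, it is at most of
order $(1+k^2/n)\,\bar\kappa^2\log(2\bar\kappa\chi)$. The factor $1+k^2/n$
comes from the triangular solves, which \cite{ZL} discards as lower order. It
is at most $2$ when $k\le\sqrt n$, and it can be omitted for any $k$ when
$N\le nk$. Finally, \cite{ZL} writes the total with $\Theta$. Its dependence
on $\epsilon$ can only be an upper bound, because exact PCG ends within $m$
iterations; \eqref{eq:flops} is the two-sided count.

\subsection{Relation with prior proofs}\label{sec:prior}

The proof in \cite{ZL} starts from eight eigenvalue bounds on $X$ and $S$,
justified by reference to the corresponding lemma for linear programs. It
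carries them over to the Nesterov--Todd scaling by Ando's
arithmetic--geometric mean inequality \cite{Ando}. Chiu and Zhang
\cite[Lem.~3.1]{CZ} prove the eigenvalue estimates for $W$ in detail. They
also use Ando's inequality, and they assume a two-sided centrality condition
and the error bound $\|X-X^\star\|=O(\mu)$, which must be established
separately. Both papers describe the whole spectrum of $W$.
Lemma~\ref{lem:W} proves just the part that the theorem needs, directly from
\eqref{eq:sand}.

Next, \cite[Lems.~5--7]{ZL} bounds the condition number of $\bP^{-1}\bH$
through a Kronecker symmetry and eigenvalue interlacing.
Lemma~\ref{lem:H} replaces these steps by one computation, which also bounds
the difference $\bH-\bP$.

The last step in \cite{ZL} quotes the Chebyshev bound for PCG. In its
standard form \cite{Greenbaum}, this says that if
$\bP\preceq\bH\preceq\kappa_0^2\bP$, then
\[
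\|\bH^{-1/2}r_j\|\le
2\Big(\frac{\kappa_0-1}{\kappa_0+1}\Big)^j\|\bH^{-1/2}r\|.
\]
It follows that $|r_j|\le2\kappa_0e^{-2j/\kappa_0}|r|$. Given this classical
bound, Lemmas~\ref{lem:W} and~\ref{lem:H} alone therefore recover the count
$\frac12\kappa_0\log(2\kappa_0/\epsilon)$ of \cite{ZL}, for the
preconditioned norm $|\cdot|$. However, Algorithm~\ref{alg} tests the
Euclidean norm. Converting between the two norms brings in the condition
number of $\bP$, which can diverge as $\mu\to0$.
Proposition~\ref{prop:pcg} avoids this loss, at the price of $\kappa_0^2$ in
place of $\kappa_0$ and a term in $\log\chi$.

A Euclidean bound has to take account of how the constraints are scaled. To
see this, let $r$ be the first coordinate vector, and multiply $A_i$ and
$b_i$ by $t$ for all $i\ge2$. This leaves $W$ and $\kappa_0$ unchanged, and
multiplies the last $m-1$ entries of every $r_j$ by $t$. For $j\ge1$ we have
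$\langle r_j,r\rangle=0$, so these entries all vanish only if $r_j=0$. For
large $t$, the algorithm therefore runs until it has the exact solution.

\section{Conclusion}

The Zhang--Lavaei bound rests on two comparisons. A suitable multiple of the
scaling matrix lies between $S^{-1}$ and $X/(\gamma\mu)$, and the Hessian
exceeds its preconditioner by at most a constant multiple of
$\tau^2\bA^T\bA$. Together they make the Euclidean residual of PCG decay
geometrically, at a rate independent of the duality gap. The argument
concerns exact arithmetic; for the effects of rounding, see
\cite[Sec.~IV]{ZL} and \cite{CZ}.

\end{document}
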